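# When Privacy Meets Limited Adaptivity: How Many Private Means Does a Bandit Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal bandit algorithms with $\epsilon$-global Differential Privacy (DP) run in episodes and compute $O(\log T)$ private means per arm. Without privacy, $O(\log\log T)$ episodes suffice. We determine how far the private count can be reduced. For every horizon, privacy budget and number $M$ of episodes, *we find the minimax regret up to a factor $O(\log K)$*, and hence up to a constant for a fixed number $K$ of arms. The two known hardness regimes split into $M$ regimes. Under high privacy, optimal regret takes $(1+o(1))\log(\epsilon T)/\log\log(\epsilon T)$ episodes, even at budgets where privacy does not change the order of the regret. Finally, *random episode lengths can reduce the regret by a factor of order $\sqrt{\log T}$ under privacy*, but only by a constant factor without it. The lower bound allows the episode lengths to be hidden and to depend on the raw rewards.

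## 1 Introduction

In a stochastic bandit, a learner pulls one of $K$ arms in each of $T$ rounds and observes a random reward from that arm. Its *regret* is the expected reward lost relative to the best arm. When the rewards are personal data, $\epsilon$-global DP limits what the actions reveal about any one of them.

Azize and Basu (2022) identified two hardness regimes for this problem, separated near $\epsilon=\sqrt{K/T}$. Their algorithms consult the data rarely. An arm is played for a whole episode, a private mean is computed at its end, and the next episode of that arm is twice as long. Their Table 1 compares algorithms by the *number of private means*, which is $KT$ for tree-based methods and $O(\log T)$ per arm for episodic ones. They give no lower bound on this number.

**Example 1.** In a trial, patient outcomes stay in a protected database. Each interim analysis requires an approved access, and treatments follow a fixed plan between accesses. The designer must choose both a privacy budget and a number of analyses, and needs to know how one choice constrains the other.

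We address two questions:

1. *What regret is unavoidable for an $\epsilon$-global DP policy with $M$ episodes?*
2. *How should the episodes be chosen to attain this regret?*

**Our Contributions.**

1. *Lower Bounds:* We prove a minimax lower bound for every $K,T,M,\epsilon$ (Thm. 1). It can exceed the separate costs of privacy and of limited adaptivity by a power of $T$. We also show that, at $\epsilon=\sqrt{K/T}$ and $T\ge K^2$, the guarantee of AdaP-UCB requires $\Omega(K\log T/\log\log T)$ private means (Thm. 2).

2. *Algorithm Design:* We keep the Laplace mechanism and forgetting, and replace doubling by a randomly shifted schedule with gap-dependent allocations. The regret matches Theorem 1 up to $O(\log K)$, with no loss in $T$, $M$ or $\epsilon$ (Thm. 4).

3. *Technical Tools:* Environments that change partway through the interaction let us handle episode boundaries that are not themselves private. A count of the scales skipped by the episodes then identifies the value of randomising them.

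**Related Works: Lower Bounds.** Shariff and Sheffet (2018) proved a privacy cost of order $K\log T/\epsilon$. Azize and Basu (2022) proved the minimax bound $\sqrt{KT}+K/\epsilon$, and Azize et al. (2025) found the asymptotic constant for Bernoulli rewards. Luu (2026) treats bounded rewards and reports a sharper concurrent rate due to Dewasurendra. These results do not restrict adaptivity, and we claim no novelty for the unrestricted rate.

Without privacy, Perchet et al. (2016) obtained the rate $T^{1/(2-2^{1-M})}$, up to logarithms, for $M$ batches of fixed lengths. Gao et al. (2019) extended the lower bound to adaptive lengths, losing a factor $M^2$. Simchi-Levi and Xu (2019) obtained related rates under switching constraints. Our proof builds on their idea of locating an overly long episode. We know of no earlier tight bound that couples privacy with the number of episodes in this model. Our argument also removes the factor $M^2$ in the non-private case.

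**Related Works: Algorithms.** Geometric episodes underlie the private algorithms of Sajed and Sheffet (2019), Hu et al. (2021), Azize and Basu (2022) and Azize et al. (2025). Non-private $O(\log\log T)$ schedules go back to Cesa-Bianchi et al. (2013). We also borrow four ideas:

- random shifts of a geometric sequence (Beck and Newman, 1970);
- allocations that decrease with the estimated gap (Abe and Long, 1999);
- exploration lengths set by an estimated gap (Jin et al., 2021);
- charging a failed confidence bound by the size of its failure, as in analyses of MOSS (Audibert and Bubeck, 2010).

**Table 1:** Minimax regret for fixed $K$. The quantities $\Phi_M,\Lambda,W$ are defined in Section 2.

| Setting | Lower bound | Upper bound |
|---|---|---|
| No privacy, $M$ episodes (Gao et al., 2019) | $M^{-2}T^{1/(2-2^{1-M})}$ | $T^{1/(2-2^{1-M})}\,\mathrm{polylog}\,T$ |
| DP, $O(\log T)$ episodes (Azize and Basu, 2022) | $\sqrt T+1/\epsilon$ | $\sqrt{T\log T}+(\log T)/\epsilon$ |
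| DP, $M$ episodes of fixed lengths (this paper) | $\Phi_M(\epsilon)+\Lambda/\epsilon$ | same |
| DP, $M$ arbitrary episodes (this paper) | $\Phi_M(\epsilon W)+\Lambda/\epsilon$ | same |

## 2 Background: Differential Privacy, Bandits and Episodes

**Bandits with Global DP.** Arm $a\in[K]$ has i.i.d. rewards in $[0,1]$ with mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. Let $T_a(t)$ count its pulls up to round $t$. The regret is $\mathrm{Reg}_T=\sum_a\Delta_a\mathbb E[T_a(T)]$. Write $\pi(a^T\mid r^T)$ for the probability that a policy outputs the actions $a^T$ when fed the rewards $r^T$.

**Definition 1 (Global DP).** A policy is $\epsilon$-global DP if $\pi(a^T\mid r^T)\le e^\epsilon\pi(a^T\mid r'^T)$ for all $a^T$ and all $r^T,r'^T$ that differ in one entry.

**Definition 2 (Episodes).** A policy has $M$ episodes if it operates with boundaries $0=t_0\le t_1\le\dots\le t_M=T$ as follows. After round $t_{k-1}$, it chooses $t_k$ and all actions up to round $t_k$, using the past rewards and its internal randomness. It has a *fixed grid* if the boundaries are deterministic.

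An episode may contain several arms. Only the actions have to be private, so the boundaries may depend on the raw rewards.

**Notation.** Logarithms are natural, and $\lesssim$, $\gtrsim$ hide universal constants. Let $T\ge K\ge2$ and
$$N=\frac TK,\qquad \Lambda=\log(e+\epsilon N),\qquad W=\min\{M,\lceil\Lambda/M\rceil\}.$$
We assume $1/N\le\epsilon\le1$. Remark 1 covers the other budgets. Define
$$\Phi_M(\eta)=\max_{0\le i\le M-1}\left(\frac{N^{2^i}}{\eta^{M-1-i}}\right)^{1/q_i},\qquad q_i=2^{i+1}-2+M-i .$$
Note that $q_i\ge\max\{M,2^i\}$. The term $i=0$ equals $(\eta N)^{1/M}/\eta$. The term $i=M-1$ is the non-private rate $N^{1/(2-2^{1-M})}\ge\sqrt N$. Rearranging gives
$$\Phi_M(\eta)\le h\iff (h^2/N)^{2^i-1}(\eta h)^{M-i}\ge\eta N\quad\text{for all }0\le i<M. \tag{1}$$

## 3 Regret Lower Bounds for Private Bandits with $M$ Episodes

Let $R$ denote the worst-case regret of a policy over Bernoulli environments.

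**Theorem 1 (Minimax lower bound).** *Every $\epsilon$-global DP policy with $M$ episodes satisfies*
$$R\ \gtrsim\ \underbrace{K\,\Phi_M(\epsilon W)}_{\text{with $M$ episodes}}+\underbrace{K\Lambda/\epsilon}_{\text{for every }M}.$$
*If the grid is fixed, the bound holds with $\Phi_M(\epsilon)$ in place of $\Phi_M(\epsilon W)$.*

*Consequences of Theorem 1.* For fixed $K$, both bounds are attained up to constants (Section 4). Appendix E verifies the following statements.

1. *From Two Regimes to $M$ Regimes:* For fixed $M$, the rate is $\Phi_M(\epsilon)$, and each of its $M$ terms dominates on a range of budgets. For instance,
$$\Phi_3(\epsilon)=\max\{N^{4/7},\ N^{1/2}\epsilon^{-1/4},\ N^{1/3}\epsilon^{-2/3}\}.$$
At $\epsilon=N^{-1/2}$ this is $N^{2/3}$. The two constraints separately cost only $N^{4/7}$ and $\sqrt N\log N$.

2. *A Smaller Low-privacy Regime:* For fixed $M\ge2$, privacy leaves the rate unchanged exactly when $\epsilon$ is at least of order $N^{-1/(4-2^{2-M})}$. This threshold lies between $N^{-1/3}$ and $N^{-1/4}$, far above the unrestricted threshold near $N^{-1/2}$.

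3. *The Value of Random Episode Lengths:* In the first term of the bound, dropping the fixed grid acts like multiplying the budget by $W$. The resulting gain is always $O(\sqrt{\log T})$. It has this order for $\epsilon=N^{-2/3}$ and $M=\lceil\sqrt\Lambda\rceil$.

**Counting Private Means.** Say that a policy *reads* arm $a$ when it accesses rewards collected from that arm. All its decisions, including when to read, depend on the rewards only through its reads. Computing one private mean takes one read.

**Theorem 2 (Number of private means).** *When all arms are Bernoulli$(1/2)$, the expected number of reads of any $\epsilon$-global DP policy is at least*
$$\frac K8\left\lfloor\frac{\log(\epsilon N)}{\log(1024\,\epsilon R/K)}\right\rfloor .$$

Take $T\ge K^2$ and $\epsilon=\sqrt{K/T}$. Any guarantee $R\le\sqrt{KT}\,\mathrm{polylog}\,T$, including that of AdaP-UCB, then needs $\Omega(K\log T/\log\log T)$ private means. *The count of Azize and Basu can therefore be improved by a factor of order at most $\log\log T$.*

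**Proof Technique.** A private policy cannot reliably act on a gap much smaller than
$$\gamma(n)=\max\{1/(\epsilon n),\,1/\sqrt n\}$$
after $n$ pulls per arm. This limits the length of its next episode. Privacy says nothing directly about that length, so we use an arm that behaves like the others at first and improves later. The policy then picks the same episode as when all arms are equal, while its actions are distributed almost as if the arm had always been better.

## 4 A Private Algorithm with $M$ Episodes

For $M=1$, the trivial bound $T$ matches Theorem 1. Let $M\ge2$, and set
$$h=24\big(\Phi_M(\epsilon W)+\Lambda/\epsilon\big),\qquad B=\epsilon Wh,\qquad\kappa=10\log(3K).$$

**A Randomly Shifted Schedule.** Draw $U$ uniformly from $[0,W]$ and define
$$n_1=\min\{N,he^{-U}\},\qquad n_{k+1}=\min\{N,\ Bn_k,\ h\sqrt{n_k}\},\qquad\gamma_k=\gamma(n_k).$$
Let $L$ be the first $k$ with $N\gamma_k\le h$. An arm whose gap is close to $\gamma_k$ can cost $Wh$ in episode $k+1$. The shift makes this coincidence have probability of order $1/W$.

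**Gap-dependent Allocations.** An arm may look bad well before it can be safely eliminated. Giving it a full episode would lose a logarithmic factor. We give it fewer pulls, but enough to confirm its estimated gap.

> **Algorithm 1.** Start with $S_0=[K]$ and $m_{a,1}=n_1$ for all $a$. For $k=1,\dots,L$:
>
> 1. Pull each $a\in S_{k-1}$ exactly $p=\lceil\kappa m_{a,k}\rceil$ times. Let $\tilde\mu_{a,k}$ be the mean of these rewards plus independent $\mathrm{Lap}(1/(\epsilon p))$ noise. Put $\rho_{a,k}=h/(12m_{a,k})$.
> 2. Keep $S_k=\{a\in S_{k-1}:\tilde\mu_{a,k}+\rho_{a,k}\ge\max_{b\in S_{k-1}}(\tilde\mu_{b,k}-\rho_{b,k})\}$.
> 3. Choose a leader $\ell_k\in\arg\max_{a\in S_k}\tilde\mu_{a,k}$. Put $\hat\Delta_{a,k}=\tilde\mu_{\ell_k,k}-\tilde\mu_{a,k}$, and define the *lag* $\lambda_k=n_k/\min_{a\in S_k}m_{a,k}$.
> 4. If $k<L$, then for $a\in S_k$, with $1/0=\infty$, set
> $$m_{a,k+1}=\min\Big\{n_{k+1},\ \max\Big\{\frac h{\hat\Delta_{a,k}},\ \frac{32\lambda_k\gamma_k^2\,n_{k+1}}{\hat\Delta_{a,k}^2}\Big\}\Big\}.$$
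>
> Play $\ell_L$ in all remaining rounds. Stop whenever round $T$ is reached.

**Theorem 3 ($\epsilon$-global DP).** *Algorithm 1 is $\epsilon$-global DP.*

**Theorem 4 (Regret upper bound).** *Algorithm 1 has at most $M$ episodes and computes at most $K(M-1)$ private means. For all reward distributions on $[0,1]$,*
$$\mathrm{Reg}_T\lesssim K\log K\,\big(\Phi_M(\epsilon W)+\Lambda/\epsilon\big).$$
*A variant with a fixed grid has regret $\lesssim K^2\log K\,(\Phi_M(\epsilon)+\Lambda/\epsilon)$.*

**Corollary 1 (Episodes needed for optimal regret).** *Fix $K$ and a sufficiently large constant $C=C(K)$. Let $M^\star$ be the least number of episodes with which an $\epsilon$-global DP policy comes within a factor $C$ of the unrestricted private minimax regret. As $\epsilon N\to\infty$,*
$$M^\star=\Theta\Big(\log\Lambda+\frac{\Lambda}{\log(\Lambda+\epsilon\sqrt N)}\Big).$$
*If $\epsilon\sqrt N\le\Lambda$, then $M^\star=(1+o(1))\Lambda/\log\Lambda$.*

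At $\epsilon\sqrt N=\Lambda$, the optimal regret is $\Theta(\sqrt T)$, as it is without privacy. Yet attaining it takes $\Theta(\log T/\log\log T)$ episodes instead of $\Theta(\log\log T)$.

**Remark 1.** For $\epsilon<1/N$, Theorem 1 at budget $1/N$ gives regret $\Theta(T)$. For $\epsilon\ge1$, and without privacy, the rate for fixed $K$ is $\Theta(T^{1/(2-2^{1-M})})$ uniformly in $M$, whether or not the grid is fixed (Appendix E).

## 5 Conclusion and Future Works

For a fixed number of arms, we determined the minimax regret of private bandits with any number of episodes. Under high privacy, the logarithmic number of private means used by doubling can be reduced by a $\log\log$ factor and no further.

Our bounds for arbitrary episodes differ by a factor $\log K$, which we have not removed. Algorithm 1 also needs the horizon. The corresponding trade-offs for anytime policies and for linear bandits are left open.

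# Appendix

## A Distinguishing Environments that Change over Time

In the *null* environment, every arm is Bernoulli$(1/2)$. We write $\mathbb P_0,\mathbb E_0$ for this environment. Fix $n\ge0$, an arm $a$ and $0<\Delta\le1/8$. We use two further environments:

- In $\nu_a$, arm $a$ has mean $1/2+\Delta$ and the others have mean $1/2$.
- The *hybrid* $\nu'_a$ is the same, except that the first $\lfloor4n\rfloor$ pulls of $a$ have mean $1/2$.

Let $X_a=T-T_a(T)$, so that $\mathbb E_{\nu_a}X_a\le R/\Delta$. We couple each hybrid run with the null run by sharing the internal randomness, the successive rewards of the other arms, and the first $\lfloor4n\rfloor$ rewards of $a$.

**Lemma 1.** *(a) If the policy is $\epsilon$-global DP and $\Delta=1/(8\max\{1,\epsilon n\})$, then $\mathbb E_{\nu'_a}X_a\le8eR\max\{1,\epsilon n\}$.*

*(b) For any policy, if $\Delta=1/(8\max\{1,\sqrt n\})$, then $\mathbb E_{\nu'_a}\sqrt{X_a}\le(16R\max\{1,\sqrt n\})^{1/2}$.*

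Part (a) uses a Bernoulli form of the sequential Karwa–Vadhan lemma (Karwa and Vadhan, 2018; Azize and Basu, 2022, Lemma 2), which we prove directly.

*Proof.* (a) The probability of an action sequence $a^T$ is the average of $\pi(a^T\mid r^T)$ over independent rewards whose laws are determined by $a^T$. The two environments differ in at most $4n$ of these laws. Change them one at a time.

Let $f(0),f(1)$ be the averages over the other coordinates when the current coordinate is $0$ or $1$. Privacy gives
$$|f(1)-f(0)|\le\tanh(\epsilon/2)\,(f(0)+f(1))\le\tfrac\epsilon2(f(0)+f(1)).$$
Raising the mean of this coordinate from $1/2$ to $1/2+\Delta$ therefore multiplies the probability by at least $1-\epsilon\Delta\ge e^{-2\epsilon\Delta}$. Hence
$$\mathbb P_{\nu'_a}(a^T)\le e^{8\epsilon\Delta n}\,\mathbb P_{\nu_a}(a^T)\le e\,\mathbb P_{\nu_a}(a^T).$$
Multiply by $X_a$ and sum over $a^T$.

(b) The likelihood ratio of $\nu_a'$ to $\nu_a$ involves only the first $\lfloor4n\rfloor$ rewards of $a$. Its second moment under $\nu_a$ is $(1-4\Delta^2)^{-\lfloor4n\rfloor}\le e^{32n\Delta^2}\le2$. Cauchy–Schwarz gives $\mathbb E_{\nu'_a}\sqrt{X_a}\le\sqrt{2R/\Delta}$. ∎

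Put $x_k=t_k/K$ and $H=512R/K$. For $0\le n<N$, let $\tau(n)=\min\{x_k:x_k>n\}$.

**Lemma 2 (Length of the next episode).** *For $0\le n<N$, an $\epsilon$-global DP policy satisfies*
$$\mathbb E_0\,\tau(n)\le H\max\{1,\epsilon n\},\qquad \mathbb E_0\sqrt{\tau(n)}\le\big(H\max\{1,\sqrt n\}\big)^{1/2}.$$
*Moreover, $H\ge1/\epsilon$ and $H\ge\sqrt N$.*

*Proof.* Write $\tau=\tau(n)$ and consider the null run. Fewer than $K/4$ arms have $T_a(\lfloor Kn\rfloor)>4n$. At most one arm has $T_a(K\tau)>K\tau/2$. Since $K\ge2$, at least $K/4$ arms have neither property.

For such an arm $a$, the hybrid run agrees with the null run through round $\lfloor Kn\rfloor$. The episode containing the next round has already been chosen by then. The actions thus agree through round $K\tau$, and $X_a\ge K\tau/2$ in the hybrid run. For $p\in\{1,1/2\}$, this gives
$$\sum_a\mathbb E_{\nu'_a}X_a^p\ge\frac K4\,\mathbb E_0(K\tau/2)^p .$$
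Lemma 1 yields both inequalities. For the last claim, use $\tau(n)>n$ and let $n\uparrow N$. ∎

## B Lower Bounds on Regret and on Private Means

### B.1 Proof of Theorem 1

Fix $0\le i<M$ and let $j=M-i$. We control the first $j$ episodes by privacy and the last $i$ by sampling noise.

**Step 1: Counting Skipped Scales.** Let $\beta=8W\epsilon H\ge8$, $u_0=0$, and $u_r=\beta^r/\epsilon$ for $r\ge1$. Call $r$ *skipped* if $u_r<N$ and $\tau(u_r)>u_{r+1}$. By Lemma 2 and Markov's inequality, each $r$ is skipped with probability at most $\epsilon H/\beta=1/(8W)$.

Let $J=j+\lceil j/W\rceil-1\le2j$. The expected number of skipped indices in $\{0,\dots,J-1\}$ is at most $j/(4W)$. With probability at least $3/4$, fewer than $\lceil j/W\rceil$ are skipped, so at least $j$ are not.

On this event, either $u_J\ge N$, or at least $j$ of the disjoint intervals $(u_r,u_{r+1}]$ with $r<J$ contain a boundary. In both cases $x_j\le u_J$.

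**Step 2: The Last Episodes.** Put $v_j=u_J\ge1$ and $v_{k+1}=4^{M-k+1}H\sqrt{v_k}$ for $j\le k<M$. If $v_k\ge N$, then $v_{k+1}\ge N\ge x_{k+1}$. Otherwise, Lemma 2 gives
$$\mathbb P_0(x_k\le v_k,\ x_{k+1}>v_{k+1})\le\mathbb P_0(\tau(v_k)>v_{k+1})\le2^{-(M-k+1)}.$$
These probabilities sum to less than $1/2$. Hence $x_M\le v_M$ with positive probability, and so $N\le v_M$. Unrolling the recursion, with $\sum_{s\ge1}(s+1)2^{1-s}=6$, gives
$$N^{2^i}\le4^{6\cdot2^i}H^{2^{i+1}-2}\,\beta^J/\epsilon. \tag{2}$$

**Step 3: Replacing $J$ by $j$.** We claim that
$$N^{2^i}\le4^{6\cdot2^i}e^MH^{2^{i+1}-2}\,\beta^j/\epsilon. \tag{3}$$
There are three cases.

- If $\beta^j\ge\epsilon N$, then (3) follows from $H^2\ge N$.
- If $W=M$, then $J=j$ and (3) follows from (2).
- Otherwise, $\beta^j<\epsilon N$ and $W\ge\Lambda/M$. Since $J-j<j/W$, we get $\beta^{J-j}\le(\epsilon N)^{1/W}\le e^M$, and (2) again gives (3).

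Now $\beta^j/\epsilon=8^jW(\epsilon W)^{j-1}H^j$ and $W\le2^M$. Thus,
$$\frac{N^{2^i}}{(\epsilon W)^{M-1-i}}\le4^{6\cdot2^i}(16e)^MH^{q_i}.$$
Since $q_i\ge\max\{M,2^i\}$, taking roots and maximising over $i$ gives $\Phi_M(\epsilon W)\le4^6\cdot16e\,H$.

**Step 4: Fixed Grids.** If the grid is fixed, $\tau$ is deterministic. The first inequality of Lemma 2 gives $x_j\le(\epsilon H)^j/\epsilon$ by induction. Applying the second inequality $i$ times gives $N^{2^i}\le H^{q_i}\epsilon^{j-1}$. Hence $\Phi_M(\epsilon)\le H$.

**Step 5: The Logarithmic Term.** This step follows the group privacy approach of Shariff and Sheffet (2018). Give arm $1$ mean $1/2$ and the others mean $1/4$. Some $a\ne1$ has $\mathbb E\,T_a(T)\le8R/K$. With $n=16R/K$, the event $\{T_a(T)\le n\}$ has probability at least $1/2$.

Raise the mean of $a$ to $3/4$. For each action sequence in the event, this changes the laws of at most $n$ rewards. The event therefore keeps probability at least $e^{-\epsilon n}/2$.

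If $n\le T/2$, it follows that $R\ge Te^{-\epsilon n}/16$, that is, $\epsilon n\,e^{\epsilon n}\ge\epsilon N$. The last inequality also holds if $n>T/2\ge N$. Since $\epsilon N\ge1$, it implies $\epsilon n\gtrsim\Lambda$, and hence $R\gtrsim K\Lambda/\epsilon$. ∎

### B.2 Proof of Theorem 2

Every policy has $T$ episodes, so Lemma 2 gives $\beta:=2\epsilon H=1024\epsilon R/K\ge2$. Put $u_0=0$, $u_r=\beta^r/\epsilon$ for $r\ge1$, and $s_r=\lfloor Ku_r\rfloor$. Fix $r$ with $u_{r+1}\le N$, and use the hybrids of Lemma 1(a) with $n=u_r$.

As in Lemma 2, the null run has a random set $G$ of at least $K/4$ arms with $T_a(s_r)\le4u_r$ and $T_a(s_{r+1})\le s_{r+1}/2$. Suppose that $a\in G$ is not read at the end of any round in $(s_r,s_{r+1}]$. Then the hybrid run reads the same values and takes the same actions through round $s_{r+1}$. In that run, $X_a\ge s_{r+1}/2\ge Ku_{r+1}/4$.

By Lemma 1(a), for each $a$ this event has probability at most
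$$\frac{32eR\max\{1,\epsilon u_r\}}{Ku_{r+1}}=\frac{32e}{1024}<\frac18 .$$
The interval thus contains at least $K/4-K/8$ reads in expectation. There are $\lfloor\log(\epsilon N)/\log\beta\rfloor$ such intervals, and they are disjoint. ∎

## C Privacy Analysis of Algorithm 1

*Proof of Theorem 3.* We use parallel composition, as in Azize and Basu (2022, Theorem 6). Fix $U$ and a possible sequence of values of the private means. These determine all actions, as well as the disjoint sets of rounds used by the means.

The joint density of the private means at these values is a product of Laplace densities. Changing one reward moves the centre of at most one factor, by at most $1/p$ if that mean uses $p$ rewards. The scale of this factor is $1/(\epsilon p)$, so the density changes by a factor of at most $e^\epsilon$. The actions are a function of $U$ and the private means, which proves the claim. ∎

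## D Upper Bound on Regret

### D.1 Properties of the Schedule

We have $e^\Lambda\le4\epsilon N$, $W\le1+\Lambda/M$ and $M\ge2$. The definition of $h$ therefore gives
$$h\ge24\sqrt N\ge e^W,\qquad\epsilon h\ge24\Lambda\ge W,\qquad B\ge24(\epsilon N)^{1/M}\ge e^W. \tag{4}$$
It follows that $n_1\ge\max\{1,1/(\epsilon W)\}$ and $n_{k+1}\ge\min\{N,24n_k\}$. Since $N\gamma(N)\le h$, we have $n_k<N$ for $k<L$. In particular, $L\le2+\log(\epsilon NW)\lesssim\Lambda$.

Until the cap $N$ is reached, the schedule first takes linear steps $n\mapsto Bn$ and then square-root steps $n\mapsto h\sqrt n$. A square-root step starts from $\sqrt n\ge1/(\epsilon W)$, so it ends at or above $h/(\epsilon W)\ge\epsilon^{-2}$. Hence
$$k<L\ \text{ and }\ n_k<\epsilon^{-2}\quad\Longrightarrow\quad n_k=he^{-U}B^{k-1}. \tag{5}$$

**Fact 1.** $L\le M-1$.

*Proof.* Suppose that $L\ge M$, so that $h/\gamma_{M-1}<N$. Recall that $U\le W\le M$. If $n_{M-1}<\epsilon^{-2}$, then (5) and the term $i=0$ of $\Phi_M$ give
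$$h/\gamma_{M-1}=e^{-U}W^{-1}h^M(\epsilon W)^{M-1}\ge e^{-2M}24^MN\ge N .$$
Otherwise, $h/\gamma_{M-1}=h\sqrt{n_{M-1}}$. This number is obtained from $n_1$ by $M-1-i$ linear steps and $i$ square-root steps, for some $1\le i<M$. Thus,
$$(h/\gamma_{M-1})^{2^i}=e^{-U}h^{q_i}(\epsilon W)^{M-1-i}\ge e^{-M}24^{q_i}N^{2^i}\ge N^{2^i}.$$
Both cases are contradictions. ∎

Let $\varphi(x)=\min\{x,1/x\}$, and let $w_k=n_{k+1}\gamma_k/h$ for $k<L$.

**Fact 2.** *For every $\Delta>0$,*
$$\sum_{k\le L}\varphi(\Delta n_k/h)\le5,\qquad\mathbb E\sum_{k<L}w_k\,\varphi(\Delta/\gamma_k)\le6 .$$

*Proof.* Along a sequence that at least doubles at each step, the values of $\varphi$ sum to at most $4$. This proves the first bound, after separating the term $k=L$.

If $n_k\ge\epsilon^{-2}$, then $w_k\le1$, so these terms contribute at most $4$ to the second sum. For the other terms, $w_k\le W$ and $1/\gamma_k=\epsilon n_k$. By (5), their expected sum is at most
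$$\sum_{k\ge1}\int_0^W\varphi\big(\Delta\epsilon h\,e^{(k-1)\log B-u}\big)\,du\le\int_{\mathbb R}\varphi(e^x)\,dx=2 .$$
The inequality holds because $\log B\ge W$, so the ranges of the exponent do not overlap. ∎

### D.2 Proof of Theorem 4

Fact 1 gives the numbers of episodes and private means. For the regret analysis, we complete all $L$ exploration episodes, even if they extend beyond round $T$.

**Step 1: Monotonicity of the Radii.** Let $\bar\rho_k=\max_{a\in S_k}\rho_{a,k}=h\lambda_k/(12n_k)$. Every survivor has $\hat\Delta_{a,k}\le2\bar\rho_k$. Therefore,
$$m_{a,k+1}\ge\min\{n_{k+1},6n_k/\lambda_k\}\ge n_k/\lambda_k .$$
Thus $\bar\rho_k$ is non-increasing, and $n_1\le m_{a,k}\le n_k$ throughout.

**Step 2: Concentration.** Let $e_{a,k}=|\tilde\mu_{a,k}-\mu_a|$. Condition on $U$ and on the earlier episodes. Hoeffding's inequality and the Laplace tail give
$$\mathbb P(e_{a,k}\ge x)\le2e^{-\kappa m_{a,k}x^2/2}+e^{-\kappa m_{a,k}\epsilon x/2}. \tag{6}$$
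Define
$$Z_k=\max\Big\{1,\max_{a\in S_{k-1}}\frac{e_{a,k}}{\gamma(m_{a,k})}\Big\},\qquad\xi_k=\max_{a\in S_{k-1}}(e_{a,k}-\rho_{a,k})_+,\qquad\xi=\sum_{k\le L}\xi_k .$$
For $z\ge1$, (6) gives $\mathbb P(Z_k>z)\le3Ke^{-\kappa z/2}\le e^{-7z}$. The conditional expectation of $Z_k^4$ is therefore at most $2$. Since $\gamma(m)\le(n/m)\gamma(n)$ for $m\le n$, we also have
$$e_{a,k}\le Z_k\lambda_k\gamma_k\qquad\text{for }a\in S_k. \tag{7}$$

Next, integrate (6) from $\rho_{a,k}$ to infinity. By (4) and Step 1, the conditional expectation of $(e_{a,k}-\rho_{a,k})_+$ is at most
$$\frac{24}{\kappa h}e^{-\kappa h^2/(288m_{a,k})}+\frac{2}{\kappa\epsilon m_{a,k}}e^{-\kappa\epsilon h/24}\ \lesssim\ \frac1he^{-\kappa N/n_k}+We^{-\kappa\Lambda}.$$
For $x\ge1$ we have $Ke^{-\kappa x}\le e^{-3x}$. Summing over arms and episodes gives
$$\mathbb E[\xi\mid U]\lesssim\frac1h\sum_{k\le L}\frac{n_k}N+LWe^{-3\Lambda}\lesssim\frac1h+\frac1{\epsilon N}\lesssim\frac hN. \tag{8}$$

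**Step 3: Gaps of the Survivors.** If $a\in S_k$ and $b\in S_{k-1}$, the elimination rule implies
$$\mu_b-\mu_a\le2\rho_{a,k}+2\rho_{b,k}+2\xi_k. \tag{9}$$
An arm $b$ maximising $\tilde\mu_{b,k}-\rho_{b,k}$ survives, and any eliminated arm $a$ has $\mu_a\le\mu_b+2\xi_k$. The best surviving mean thus drops by at most $2\xi_k$ in episode $k$. Together with (9), this gives
$$\min_{a\in S_k}\Delta_a\le2\xi,\qquad\max_{a\in S_k}\Delta_a\le4\bar\rho_k+4\xi. \tag{10}$$

Call an arm *bad* if $\Delta_a>8\xi$, and call episode $k$ *regular* if $\bar\rho_k\ge\xi$. By Step 1, the regular episodes form an initial segment. By (10), if a bad arm $a$ lies in $S_k$, then $\Delta_a\le8\bar\rho_k$ and episode $k$ is regular.

**Step 4: Controlling the Lag.** Define $\bar\lambda_1=1$ and $\bar\lambda_{k+1}=\max\{1,Z_k^2\bar\lambda_k/2\}$. The variable $\bar\lambda_k$ is determined before episode $k$. By Step 2,
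$$\mathbb E[\bar\lambda_{k+1}^2\mid U]\le1+\tfrac12\mathbb E[\bar\lambda_k^2\mid U].$$
Hence, for $k\le L$,
$$\mathbb E[\bar\lambda_k^2\mid U]\le2,\qquad\mathbb E[Z_k^2\bar\lambda_k^2\mid U]\le4. \tag{11}$$

We claim that $\lambda_k\le\bar\lambda_k$ in every regular episode. This holds for $k=1$. Suppose that episode $k+1$ is regular and $\lambda_{k+1}>1$. Let $a\in S_{k+1}$ have the smallest allocation, and write $\hat\Delta=\hat\Delta_{a,k}$.

Since $m_{a,k+1}<n_{k+1}$, the allocation rule gives $m_{a,k+1}\ge h/\hat\Delta$. Thus $\bar\rho_{k+1}\le\hat\Delta/12$. The previous leader $\ell_k$ receives the full allocation $n_{k+1}$, so its radius is at most $\bar\rho_{k+1}$. By (9) and regularity,
$$\mu_{\ell_k}-\mu_a\le6\bar\rho_{k+1}\le\hat\Delta/2 .$$
On the other hand, (7) gives $\hat\Delta\le\mu_{\ell_k}-\mu_a+2Z_k\lambda_k\gamma_k$. Therefore $\hat\Delta\le4Z_k\lambda_k\gamma_k$.

The second entry of the maximum in the allocation rule now gives $m_{a,k+1}\ge2n_{k+1}/(Z_k^2\lambda_k)$. This means $\lambda_{k+1}\le Z_k^2\lambda_k/2$, and the claim follows by induction.

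**Step 5: Exploration Cost of a Bad Arm.** Let $a$ be bad, let $\Delta=\Delta_a$, and suppose that $a\in S_k$. We twice use the following observation: if $0<x\le c$ and $c\ge1$, then $x\le c^2\varphi(x)$.

Steps 3 and 4 give $\Delta n_k/h\le\bar\lambda_k$. Hence
$$\Delta m_{a,k}\le h\bar\lambda_k^2\,\varphi(\Delta n_k/h). \tag{12}$$

For $k<L$, we also bound the cost of the next episode. Put $y=\Delta/\gamma_k$.

- If $y\le8Z_k\bar\lambda_k$, then $\Delta m_{a,k+1}\le hw_ky\le64hw_kZ_k^2\bar\lambda_k^2\varphi(y)$.
- Otherwise, (7) and (10) give $\hat\Delta_{a,k}\ge\Delta-2\xi-2Z_k\lambda_k\gamma_k\ge\Delta/2$. The allocation rule then gives $\Delta m_{a,k+1}\le2h+128hw_k\lambda_k/y$, where $1/y=\varphi(y)$.

In both cases,
$$\Delta m_{a,k+1}\le2h+128hw_kZ_k^2\bar\lambda_k^2\,\varphi(\Delta/\gamma_k). \tag{13}$$

Apply (12) to every episode that $a$ survives. Apply (13) only to the episode in which $a$ is eliminated, or use $\Delta n_1\le h$ if that is the first episode. This yields
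$$\mathbb 1\{a\text{ is bad}\}\,\Delta\sum_{k:\,a\in S_{k-1}}m_{a,k}\le2h+h\sum_{k\le L}\bar\lambda_k^2\varphi(\Delta n_k/h)+128h\sum_{k<L}w_kZ_k^2\bar\lambda_k^2\varphi(\Delta/\gamma_k).$$
The schedule depends only on $U$. By (11) and Fact 2, the right-hand side has expectation $\lesssim h$. Since $\lceil\kappa m_{a,k}\rceil\le2\kappa m_{a,k}$, exploring bad arms costs $\lesssim\kappa Kh$ in expectation.

**Step 6: The Regret Bound.** Over the $T$ actual rounds, arms that are not bad cost at most $8T\xi$. By (8), this has expectation $\lesssim Kh$.

If the final leader is bad, episode $L$ is regular. Then (7) and (10) give $\Delta_{\ell_L}\le2\xi+2Z_L\bar\lambda_L\gamma_L$, and hence $\Delta_{\ell_L}\le3Z_L\bar\lambda_L\gamma_L$. Since $T\gamma_L\le Kh$, (11) bounds the expected cost of this case by $\lesssim Kh$. Altogether, $\mathrm{Reg}_T\lesssim\kappa Kh$.

**Step 7: A Fixed Grid.** Run the algorithm with $W$ replaced by $1$ and with $U=0$. The inequalities (4) remain valid. Now $w_k\le1$ for all $k$, so Fact 2 holds without averaging. The rest of the analysis is unchanged.

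Pad each episode $2\le k\le L$ to length $K\lceil\kappa n_k\rceil$ with pulls of $\ell_{k-1}$, and ignore their rewards. The grid is then deterministic. The arm $\ell_{k-1}$ already has the full allocation, so padding multiplies the exploration cost of bad arms by at most $K$. ∎

## E Evaluating the Rate

*Proof of Corollary 1.* Let $h_\star=\sqrt N+\Lambda/\epsilon$. By Theorem 1, every private policy has $R\gtrsim Kh_\star$.

**Step 1: Sufficiency.** Take $M=\lceil\log_2\Lambda\rceil+\lceil\Lambda/\log(\epsilon h_\star)\rceil$, and check (1) with $\eta=\epsilon$ and $h=eh_\star$. Both factors on the left are at least $1$. If $i\ge\log_2\Lambda$, the first is at least $e^{2\Lambda-2}\ge\epsilon N$. Otherwise, the second is at least $e^\Lambda$.

Thus $\Phi_M(\epsilon W)\le\Phi_M(\epsilon)\le eh_\star$. By Theorem 4, the unrestricted rate is $\Theta(h_\star)$, and it is attained with these $M$ episodes.

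**Step 2: Necessity.** By Theorem 1, optimal regret requires $\Phi_M(\epsilon W)\le C'h_\star$ for a constant $C'$. The case $i=0$ of (1) gives
$$(\Lambda-2)/M\le\log(\epsilon h_\star)+\log\big(C'(1+\Lambda/M)\big).$$
Since $\epsilon h_\star\to\infty$, this implies $M\ge(1-o(1))\Lambda/\log(\epsilon h_\star)$. If $\epsilon\sqrt N\le\Lambda$, this bound and Step 1 both equal $(1+o(1))\Lambda/\log\Lambda$.

Otherwise, $h_\star\le2\sqrt N$, and the term $i=M-1$ gives $N^{1/(2^{M+1}-2)}\le2C'$. Hence $M=\Omega(\log\Lambda)$ as well. ∎

*Consequences 1 and 2.* For fixed $M$, we have $W\le M$, and the term $i=0$ dominates $\Lambda/\epsilon$ up to a constant. The rate is therefore $\Phi_M(\epsilon)$.

Let $N>1$, $h=\Phi_M(\eta)$, $\alpha=\log(h^2/N)$ and $\sigma=\log(\eta h)$. By (1), the dominant index minimises $(2^i-1)\alpha+(M-i)\sigma$. The increments of this expression in $i$ are $2^i\alpha-\sigma$. The index $M-1$ is thus dominant exactly when $\sigma\ge2^{M-2}\alpha$, which rearranges to $\eta\ge N^{-1/(4-2^{2-M})}$. As $\eta$ goes from $1/N$ to $1$, the ratio $\sigma/\alpha$ moves continuously from $0$ to $2^{M-1}$. Every index is therefore dominant on some range.

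*Consequence 3.* We always have $\Phi_M(\epsilon)\le W\Phi_M(\epsilon W)$ and $W\le1+\sqrt\Lambda$. If $\eta\le N^{-1/2}$, then $\alpha\ge2\sigma$, so the index $0$ is dominant. For $\epsilon=N^{-2/3}$, $M=\lceil\sqrt\Lambda\rceil$ and large $N$, this applies to both $\eta=\epsilon$ and $\eta=\epsilon W$. Both values of $\Phi_M$ then dominate $\Lambda/\epsilon$, and their ratio is $W^{1-1/M}=\Theta(\sqrt{\log T})$.

*Remark 1.* For $\epsilon=1$, the index $M-1$ is dominant and $\Lambda\lesssim\sqrt N$. Theorem 4 thus gives the upper bound with a fixed grid. For the lower bound without privacy, Lemma 2 at $n=0$, its second inequality and $H\ge\sqrt N$ all remain valid. They give $\mathbb P_0(x_1\le4H)\ge3/4$. Step 2 of Appendix B.1, with $j=1$ and $v_1=4H$, then yields $H\gtrsim N^{1/(2-2^{1-M})}$. ∎
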